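# Realizable deficits and computational hardness of finite-block quantum channel relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative entropy of $m$ copies of a quantum channel pair falls short of $m$ times its regularized value by an amount that we call the deficit. We ask which sequences occur as deficits, and whether finite blocks are easier to evaluate than the regularized limit. Product inputs make the deficit subadditive, and the chain rule behind the finite-attainment dichotomy of Xu and Fang makes it nondecreasing. We prove a converse: when the channel dimensions are unrestricted, every positive, strictly increasing, strictly subadditive finite sequence is exactly an initial segment of a deficit sequence. The same holds jointly for any finite number of pairs. In particular, the quantitative form of the dichotomy is optimal at every blocklength. Irregular behavior already appears for qubit channels, where three copies can give a lower rate than two. For tensor products of different pairs, each of fixed dimension and with positive-definite rational Choi matrices, we prove that distinguishing exact additivity from a violation of at least one nat is QMA-hard. The regularized value of the same product can be approximated in polynomial time.

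## 1 Introduction

The relative entropy of two quantum states is the optimal error exponent for telling them apart in asymmetric hypothesis testing [HP91, ON00]. Because it is additive, its value on one copy determines its value on any number of copies.

Channels behave differently. For a pair $\mathsf P=(\mathcal N,\mathcal M)$ of channels from $A$ to $B$, define

$$
D(\mathsf P):=\sup_{\psi_{RA}}D\big((\mathrm{id}\otimes\mathcal N)(\psi)\,\big\|\,(\mathrm{id}\otimes\mathcal M)(\psi)\big),
\qquad
D^{\rm reg}(\mathsf P):=\lim_{m\to\infty}\frac1mD(\mathsf P^{\otimes m}),
\tag{1}
$$

where pairs are tensored componentwise. Fang, Fawzi, Renner and Sutter showed that these two quantities can differ [FFRS20]. The regularized one is the Stein exponent of channel discrimination, now known to obey a strong converse [GJL26, SS26, WY26]. We measure the shortfall of a finite block by its *deficit*

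$$
g(m):=mD^{\rm reg}(\mathsf P)-D(\mathsf P^{\otimes m}).
\tag{2}
$$

The chain rule of [FFRS20] and the use of product inputs give, respectively,

$$
g(m)\le g(m+n)\le g(m)+g(n).
\tag{3}
$$

Xu and Fang used the case $g(1)\le g(m)$ to prove that the regularized value is attained at one copy or at no finite blocklength [XF26, Theorem 3.1]. Their dichotomy would also follow if $m\mapsto D(\mathsf P^{\otimes m})$ were convex, so one may suspect that it is part of a stronger law. They further gave a two-copy additivity test and a polynomial-time approximation of $D^{\rm reg}$ in fixed dimensions. These results lead to two questions about the finite blocks themselves.

> **(Q1) Realizability.** Which sequences are deficits of a channel pair?
>
> **(Q2) Complexity.** Is the relative entropy of a finite tensor product as easy to evaluate as its regularization?

Earlier work gives partial information about the first question. Almost every pair satisfies the second inequality in (3) strictly, while some nonadditive pairs satisfy it with equality up to any prescribed blocklength [XF26, Theorem 6.5 and Remark 5.4]. For a fixed pair whose second Choi matrix is positive definite, $g(m)=\widetilde O(m^{1/3})$ [XF26, Theorem 7.3]. In related settings, Beigi, Rubboli and Tomamichel found delayed nonadditivity for relative entropies to sets of states [BRT25], and Elkouss and Strelchuk found superadditivity of private and coherent information over any prescribed number of uses [ES15]. We know of no earlier converse to (3), nor of an answer to whether the rate $D(\mathsf P^{\otimes m})/m$ must be nondecreasing.

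For the second question, semidefinite methods apply when the whole Choi matrix is given [KW26], but this matrix grows exponentially with the number of tensor factors. Known hardness results for channel quantities include NP-hardness of the Holevo information in growing dimension [BS07] and QMA-hardness of the quantum capacity of channels given by circuits [BMZ26]. Our instances consist of noninteracting factors of constant dimension.

We obtain three results.

- **Realization of deficits.** For every $L\ge2$, each positive sequence $g(1),\dots,g(L)$ that satisfies (3) strictly is realized exactly by a pair with positive-definite Choi matrices. The dimensions depend on the sequence. We can also prescribe the deficits of all mixed products of finitely many pairs, up to $L$ factors (Theorem 3.1). This determines the uniform closure of the set of convergence curves (Corollary 3.5). It also shows that every downward-closed finite pattern of additivity occurs (Corollary 3.7).

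- **Nonmonotone rates for qubit channels.** A fixed phase rotation, compared with sufficiently weak dephasing, satisfies
$$
\tfrac13D(\mathsf P^{\otimes3})<\tfrac12D(\mathsf P^{\otimes2}).
$$
In the same family, $g(2)/g(1)$ tends to one (Theorem 4.1).

- **Hardness of additivity.** For pairs $\mathsf P_1,\dots,\mathsf P_n$ with input dimension $5$, output dimension $704$ and positive-definite rational Choi matrices, it is QMA-hard to distinguish
$$
D\Big(\bigotimes_a\mathsf P_a\Big)\ge\sum_aD(\mathsf P_a)+1
\qquad\text{from}\qquad
D\Big(\bigotimes_a\mathsf P_a\Big)=\sum_aD(\mathsf P_a)
$$
(Theorem 5.1). On these instances the algorithm of [XF26] approximates the regularized value in polynomial time.

The first and third results build on the Bregman supporting bound and the modular-flow formula of [XF26]. We add a bound in the opposite direction. The two bounds nearly coincide for weak filters, which lets us design channel pairs with a prescribed objective.

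**Organization.** Section 2 fixes notation. Section 3 proves the realization theorem and its consequences, Section 4 treats the qubit example, and Section 5 proves hardness. Appendix A contains two elementary proofs.

## 2 Preliminaries

**Notation.** All systems are finite dimensional and all logarithms are natural. For positive semidefinite $X,Y$ with $\operatorname{supp}X\subseteq\operatorname{supp}Y$, put

$$
D_0(X\|Y):=\operatorname{Tr}X(\ln X-\ln Y),\qquad
D(X\|Y):=D_0(X\|Y)-\operatorname{Tr}X+\operatorname{Tr}Y .
$$

We write $S$ for Shannon or von Neumann entropy and $h_2$ for binary entropy. The unnormalized Choi matrix of $\mathcal N$ is $J_{\mathcal N}$. A *pair* always means a channel pair with $D(\mathsf P)<\infty$. It is *positive definite* if both its Choi matrices are, and *rational* if their entries have rational real and imaginary parts.

**Regularization and input optimization.** Pure inputs with $R\simeq A$ suffice in (1). Hence

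$$
D(\mathsf P)=\max_\tau D\big((\sqrt\tau\otimes I)J_{\mathcal N}(\sqrt\tau\otimes I)\,\big\|\,(\sqrt\tau\otimes I)J_{\mathcal M}(\sqrt\tau\otimes I)\big),
\tag{4}
$$

where $\tau$ ranges over states on $R$. The chain rule [FFRS20] states that, for all states $\rho,\sigma$ on $RA$ and any finite reference,

$$
D\big((\mathrm{id}\otimes\mathcal N)(\rho)\,\|\,(\mathrm{id}\otimes\mathcal M)(\sigma)\big)\le D(\rho\|\sigma)+D^{\rm reg}(\mathsf P).
$$

Product inputs and the chain rule give

$$
D(\mathsf P)+D(\mathsf Q)\le D(\mathsf P\otimes\mathsf Q)\le D^{\rm reg}(\mathsf P)+D(\mathsf Q).
\tag{5}
$$

Applying (5) to tensor powers yields the known identity

$$
D^{\rm reg}(\mathsf P\otimes\mathsf Q)=D^{\rm reg}(\mathsf P)+D^{\rm reg}(\mathsf Q);
\tag{6}
$$

see also [SS26, Lemmas 3.1 and 3.2]. In fixed dimensions, $D$ and $D^{\rm reg}$ are continuous functions of the Choi matrices on the set where $J_{\mathcal M}>0$ [XF26, Proposition 7.7].

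**Thresholds and noise.** The following construction is from [XF26, Remark 5.4]. Given a pair $\mathsf P$ and full-rank states $\rho,\sigma$ on $B$ with $D(\rho\|\sigma)=\theta$, the pair $\mathsf P\oplus\theta$ has input space $A\oplus\mathbb C$. Both channels first measure which summand is occupied. They act as $\mathsf P$ on $A$, and prepare $\rho$ and $\sigma$, respectively, on $\mathbb C$. This operation preserves positive definiteness.

**Lemma 2.1 (Thresholds).** *For pairs $\mathsf P_1,\dots,\mathsf P_n$,*

$$
D\Big(\bigotimes_{a=1}^n(\mathsf P_a\oplus\theta_a)\Big)
=\sum_{a=1}^n\theta_a+\max_{T\subseteq[n]}\Big\{D\Big(\bigotimes_{a\in T}\mathsf P_a\Big)-\sum_{a\in T}\theta_a\Big\},
\tag{7}
$$

*where the empty set contributes zero.*

**Lemma 2.2 (Stability).** *Let $\rho\le c\sigma$ and $\rho'\le c\sigma'$ be states in dimension $d$, and let $0<\eta<1$. Then*

$$
\big|D\big((1-\eta)\rho+\eta\rho'\,\|\,(1-\eta)\sigma+\eta\sigma'\big)-D(\rho\|\sigma)\big|\le2cd\eta+h_2(\eta).
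$$

Both lemmas are proved in Appendix A.

## 3 Realization of finite-block deficits

In this section, we prove the converse to (3) for several pairs at once. Fix integers $k\ge1$ and $L\ge2$. For $\mathbf m\in\mathbb Z_{\ge0}^k$, write $|\mathbf m|=\sum_im_i$. Let $\mathcal I=\{\mathbf m:|\mathbf m|\le L\}$, with unit vectors $\mathbf e_i$. The *deficit function* of pairs $\mathsf P_1,\dots,\mathsf P_k$ is

$$
g(\mathbf m):=\sum_im_iD^{\rm reg}(\mathsf P_i)-D(\mathsf P^{\mathbf m}),
\qquad
\mathsf P^{\mathbf m}:=\bigotimes_i\mathsf P_i^{\otimes m_i}.
\tag{8}
$$

Call $\gamma:\mathcal I\to\mathbb R$ *admissible* if $\gamma(0)=0$ and

$$
\gamma(\mathbf m)\le\gamma(\mathbf m+\mathbf n)\le\gamma(\mathbf m)+\gamma(\mathbf n)
\qquad(\mathbf m,\mathbf n,\mathbf m+\mathbf n\in\mathcal I).
\tag{9}
$$

Call it *strictly admissible* if, in addition, the first inequality is strict for $\mathbf n\ne0$ and the second is strict for $\mathbf m,\mathbf n\neq0$.

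**Theorem 3.1 (Realization of deficits).** *For all $k\ge1$ and $L\ge2$, the following hold.*

1. *Every deficit function is admissible on $\mathcal I$.*
2. *Every strictly admissible function on $\mathcal I$ is the deficit function of $k$ positive-definite pairs of suitable finite dimensions.*

*Consequently, the closure of the set of deficit functions on $\mathcal I$, taken over all dimensions, is the cone of admissible functions.*

Part 1 restates (5). The last assertion follows from part 2, since adding $\delta\sqrt{|\mathbf m|}$ makes an admissible function strictly admissible.

Part 2 is proved in Section 3.3. Each channel use carries a clock, and its input selects a window of clock readings to be filtered out. The filter loses an amount of relative entropy governed by the time that the modular flow spends in the window (Lemma 3.3). All clocks follow the same modular time, so uses that select the same window pay for it only once (Lemma 3.4). A dephasing term limits how many uses can profitably share a window. The optimization then reduces to a weighted covering problem, and a fixed-point argument removes the remaining error.

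### 3.1 Two-sided Bregman bounds

Let $X\ge0$ and $Y>0$. For $G\ge0$, set $D_{X,Y}(G):=D(\sqrt GX\sqrt G\,\|\,\sqrt GY\sqrt G)$. By polar decomposition,

$$
D(VXV^\dagger\|VYV^\dagger)=D_{X,Y}(V^\dagger V)
\tag{10}
$$

for every linear map $V$. The Bregman remainder of $x\ln x$ is

$$
\mathfrak B=\mathfrak B(X,Y)=X\ln X-\tfrac12(X\ln Y+\ln Y\,X)+Y-\mathcal C_Y(X).
\tag{11}
$$

Here $(\mathcal C_Y(X))_{ij}=\phi(\ln y_i-\ln y_j)X_{ij}$ in an eigenbasis of $Y$ with eigenvalues $y_i$, and

$$
\phi(u):=\frac u2\coth\frac u2=1+\int_{\mathbb R}\kappa(t)(1-\cos ut)\,dt,
\qquad
\kappa(t):=\frac{\pi}{2\sinh^2(\pi t)}.
\tag{12}
$$

These formulas appear in the proof of [XF26, Lemma 4.5]. We use the following facts from [XF26, Section 4.1]:

- $\mathfrak B\ge0$ and $\operatorname{Tr}\mathfrak B=D(X\|Y)$;
- the gradient of $D_{X,Y}$ at $I$ is $\mathfrak B$;
- $D_{X,Y}(G)\le\operatorname{Tr}G\mathfrak B$ for every $G\ge0$.

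The last bound comes from concavity in $G$. The next lemma obtains its counterpart from convexity in $G^{-1}$.

**Lemma 3.2 (Two-sided bound).** *For $X\ge0$ and $Y,G>0$,*

$$
\operatorname{Tr}(2I-G^{-1})\mathfrak B\le D_{X,Y}(G)\le\operatorname{Tr}G\mathfrak B.
\tag{13}
$$

*Proof.* Only the lower bound needs proof, and by continuity we may assume $X>0$. We use a variational form of the integral representation of Lesniewski and Ruskai [LR99]:

$$
D(X\|Y)=\int_0^\infty\max_Z\big\{2\operatorname{Re}\operatorname{Tr}Z^\dagger(X-Y)-\operatorname{Tr}Z^\dagger YZ-t\operatorname{Tr}ZXZ^\dagger\big\}\frac{dt}{(1+t)^2}.
$$

To check it, take eigenbases $\{|x_i\rangle\}$ of $X$ and $\{|y_j\rangle\}$ of $Y$. The maximum equals $\sum_{i,j}|\langle y_j|x_i\rangle|^2(x_i-y_j)^2/(y_j+tx_i)$, and

$$
\int_0^\infty\frac{(x-y)^2\,dt}{(y+tx)(1+t)^2}=x\ln\frac xy-x+y.
$$

Apply this representation to $\sqrt GX\sqrt G$ and $\sqrt GY\sqrt G$, and substitute $G^{-1/2}ZG^{-1/2}$ for $Z$. The expression in braces becomes

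$$
2\operatorname{Re}\operatorname{Tr}Z^\dagger(X-Y)-\operatorname{Tr}G^{-1}\big(Z^\dagger YZ+tZXZ^\dagger\big),
$$

which is affine in $G^{-1}$. Thus $Q\mapsto D_{X,Y}(Q^{-1})$ is convex on positive-definite matrices. Its value at $I$ is $\operatorname{Tr}\mathfrak B$ and its gradient there is $-\mathfrak B$. The tangent-plane inequality at $Q=G^{-1}$ is the claim. ∎

We apply these bounds to a filter that always succeeds on the first state.

**Lemma 3.3 (Loss under a filter).** *Let $X,Y$ be states with $Y>0$. Let $V$ be a contraction such that $E:=I-V^\dagger V$ satisfies $EX=0$, and put*

$$
C:=\int_{\mathbb R}\kappa(t)\operatorname{Tr}\big(E\,Y^{it}XY^{-it}\big)\,dt.
$$

*Then $D_0(VXV^\dagger\|VYV^\dagger)\le D(X\|Y)-C$. If $\|E\|\le\epsilon<1$, then also*

$$
D_0(VXV^\dagger\|VYV^\dagger)\ge D(X\|Y)-\frac{C+\epsilon^2}{1-\epsilon}.
\tag{14}
$$

*Proof.* Write $X_t=Y^{it}XY^{-it}$. By (12),

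$$
\mathcal C_Y(X)=X+\int_{\mathbb R}\kappa(t)\Big(X-\frac{X_t+X_{-t}}2\Big)dt.
$$

Since $EX=XE=0$, equation (11) gives $\operatorname{Tr}E\mathfrak B=\operatorname{Tr}EY+C$. The filtered operators have traces $1$ and $1-\operatorname{Tr}EY$, so (10) gives

$$
D_0(VXV^\dagger\|VYV^\dagger)=D_{X,Y}(I-E)+\operatorname{Tr}EY.
$$

The bound $D_{X,Y}(I-E)\le\operatorname{Tr}(I-E)\mathfrak B$ proves the first claim.

For the second, use $(I-E)^{-1}\le I+E/(1-\epsilon)$ and $\mathfrak B\ge0$ in (13). This gives the lower bound $D(X\|Y)-(C+\epsilon\operatorname{Tr}EY)/(1-\epsilon)$. Finally, $\operatorname{Tr}EY\le\epsilon$. ∎

### 3.2 Modular clocks

A collection of precessing spins is a standard quantum clock; see [BRS07]. We let it run in modular time and use it to detect disjoint windows of prescribed $\kappa$-measure.

**Lemma 3.4 (Shared windows).** *Fix a finite set $\mathcal W$, an integer $L$, and $\Gamma,\delta>0$. There are a pure state $X=|\chi\rangle\langle\chi|$ and a full-rank state $Y$ with the following property. To each cost vector $c\in[0,\Gamma]^{\mathcal W}$ one can assign operators $E_w\ge0$, depending continuously on $c$, such that $\sum_wE_w\le I$, $E_w\chi=0$, and*

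$$
\Big|C(\mathbf w)-\sum_{w\in\{w_1,\dots,w_m\}}c_w\Big|\le\delta
\tag{15}
$$

*for every $\mathbf w\in\mathcal W^m$ with $m\le L$. The sum counts each distinct window once, and*

$$
C(\mathbf w):=\int_{\mathbb R}\kappa(t)\Big[1-\prod_{a=1}^m\big(1-e_{w_a}(t)\big)\Big]dt,
\qquad
e_w(t):=\operatorname{Tr}E_wY^{it}XY^{-it}.
$$

*Proof.* Let $\mu$ be the image of $\kappa(t)\,dt$ under $t\mapsto\sin^2t$. The function $x\mapsto\mu((x,1])$ is continuous and strictly decreasing. It maps $(0,1]$ onto $[0,\infty)$, because $\kappa(t)\sim1/(2\pi t^2)$ at zero.

Order $\mathcal W$. Starting from the endpoint $1$, choose consecutive disjoint half-open intervals $I_w$ with $\mu(I_w)=c_w$. Their endpoints depend continuously on $c$. They all lie in $(x_0,1]$, where $x_0>0$ is determined by $\mu((x_0,1])=|\mathcal W|\Gamma$.

On $N$ qubits, take

$$
|\chi\rangle=|+\rangle^{\otimes N},\qquad Y=\Big(\frac{e^{-\sigma_z}}{2\cosh1}\Big)^{\otimes N}.
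$$

Up to a phase, $Y^{it}|\chi\rangle=(\cos t\,|+\rangle-i\sin t\,|-\rangle)^{\otimes N}$. Let $\Pi_j$ project onto the strings with exactly $j$ factors $|-\rangle$, and define

$$
E_w:=\sum_{j=1}^NN\,\Big|I_w\cap\Big(\frac{j-1}N,\frac jN\Big]\Big|\;\Pi_j,
$$

where $|\cdot|$ is length. These operators are positive and continuous in $c$, sum to at most $I$, and annihilate $\chi$.

Let $b$ be binomial with parameters $(N,\sin^2t)$, and let $u$ be independent and uniform on $[0,1]$. Then $e_w(t)=\Pr[(b-u)/N\in I_w]$. Markov's inequality gives $e_w(t)\le\sin^2t/x_0$. The integrand of $C(\mathbf w)$ is therefore at most $L\kappa(t)\sin^2t/x_0$, an integrable function independent of $N$ and $c$.

Now let $N\to\infty$ along any sequence of cost vectors converging to some $c$. By the law of large numbers, $e_w(t)\to\mathbf 1[\sin^2t\in I_w]$ for almost every $t$, where $I_w$ is the interval for the limiting costs. Dominated convergence gives

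$$
C(\mathbf w)\to\mu\Big(\bigcup_aI_{w_a}\Big)=\sum_{w\in\{w_1,\dots,w_m\}}c_w.
$$

There are finitely many lists $\mathbf w$, and the set of cost vectors is compact. Hence the convergence is uniform, and a sufficiently large $N$ gives (15). ∎

### 3.3 Proof of the realization theorem

*Proof of Theorem 3.1, part 2.* Let $\gamma_*$ be strictly admissible. Choose $\varrho>0$ so small that every function in the cube

$$
\mathcal Q:=\{\gamma:\gamma(0)=0,\ \|\gamma-\gamma_*\|_\infty\le\varrho\}
$$

is admissible. Put $\Gamma=\|\gamma_*\|_\infty+\varrho$ and $\delta=\varrho/(4L+3)$. Choose an integer $K>L$ so large that, with $\epsilon=L/K$,

$$
\frac{L^2e^\Gamma}K\le\delta,
\qquad
\frac{x+\delta+\epsilon^2}{1-\epsilon}\le x+2\delta\quad\text{for }0\le x\le\Gamma.
\tag{16}
$$

We construct pairs for every $\gamma\in\mathcal Q$, in dimensions independent of $\gamma$.

*The channels.* Take disjoint sets $\Sigma_1,\dots,\Sigma_k$ of $K$ *names* each. A *team* is a nonempty set $T$ of at most $L$ names, and its type is $\mathbf t(T)=(|T\cap\Sigma_i|)_i\in\mathcal I$. A *window* is a label $w=(T,z)$ with $z\in[K]$, and its cost is $c_w=\gamma(\mathbf t(T))$. Let $X,Y,E_w$ be given by Lemma 3.4, and put

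$$
r:=D(X\|Y),\qquad\bar r:=r+\ln K.
$$

The input $A_i$ has an orthonormal basis $|s,w\rangle$, where $w=(T,z)$ and $s\in T\cap\Sigma_i$. The output consists of $A_i$ and a clock, together with an orthogonal failure vector $|\bot\rangle$. For $s\in\Sigma_i$, let

$$
F_s:=\sum_{w=(T,z):\,s\in T}|s,w\rangle\langle s,w|\otimes\sqrt{I-E_w},
\qquad
F:=\sum_{s\in\Sigma_i}F_s.
$$

Since $\sum_sF_s^\dagger F_s=F^\dagger F\le I$, the following maps are channels:

$$
\begin{aligned}
\mathcal N_i(\rho)&:=\rho\otimes X,\\
\mathcal M_i(\rho)&:=\sum_{s\in\Sigma_i}F_s(\rho\otimes Y)F_s^\dagger+\operatorname{Tr}\big[(I-F^\dagger F)(\rho\otimes Y)\big]\,|\bot\rangle\langle\bot|.
\end{aligned}
\tag{17}
$$

Set $\mathsf P_i=(\mathcal N_i,\mathcal M_i)$.

*An upper bound at all blocklengths.* Consider the channel

$$
\mathcal S_i(\omega)=F\omega F^\dagger+\operatorname{Tr}[(I-F^\dagger F)\omega]\,|\bot\rangle\langle\bot|.
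$$

Since $E_w\chi=0$, we have $\mathcal N_i=\mathcal S_i(\,\cdot\otimes X)$. The pinching inequality gives $\mathcal S_i(\,\cdot\otimes Y)\le K\mathcal M_i$ in the completely positive order. In particular, $\mathcal N_i\le K\|Y^{-1}\|\mathcal M_i$, so $D(\mathsf P_i)<\infty$.

As for any environment-parametrized pair [WBHK20], data processing bounds the relative entropy between $m$ copies of $\mathcal S_i(\,\cdot\otimes X)$ and of $\mathcal S_i(\,\cdot\otimes Y)$ by $mr$. By operator monotonicity of the logarithm, replacing the second channel by $\mathcal M_i$ adds at most $m\ln K$. Thus

$$
D^{\rm reg}(\mathsf P_i)\le\bar r.
\tag{18}
$$

*The finite-block objective.* Fix $\mathbf m\in\mathcal I$ with $m=|\mathbf m|\ge1$. Every pure input to $\mathsf P^{\mathbf m}$ can be written as

$$
|\psi\rangle=\sum_{\mathbf s,\mathbf w}\sqrt{p(\mathbf s,\mathbf w)}\,|\varphi_{\mathbf s,\mathbf w}\rangle_R\,|\mathbf s,\mathbf w\rangle,
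$$

with unit vectors $\varphi_{\mathbf s,\mathbf w}$. When $p(\mathbf s)>0$, define an operator on the $m$ clocks by

$$
V_{\mathbf s}:=\sum_{\mathbf w}\sqrt{p(\mathbf w|\mathbf s)}\,|\varphi_{\mathbf s,\mathbf w}\rangle|\mathbf s,\mathbf w\rangle\otimes\bigotimes_{a=1}^m\sqrt{I-E_{w_a}}.
$$

It satisfies $V_{\mathbf s}^\dagger V_{\mathbf s}=\sum_{\mathbf w}p(\mathbf w|\mathbf s)\bigotimes_a(I-E_{w_a})$.

The first output is the pure state with vector $\sum_{\mathbf s}\sqrt{p(\mathbf s)}\,V_{\mathbf s}\chi^{\otimes m}$. The second output is block diagonal in the failure pattern and the names. Its block with no failure and names $\mathbf s$ is $p(\mathbf s)V_{\mathbf s}Y^{\otimes m}V_{\mathbf s}^\dagger$. The output relative entropy therefore equals

$$
S(\mathbf s)+\sum_{\mathbf s}p(\mathbf s)\,D_0\big(V_{\mathbf s}X^{\otimes m}V_{\mathbf s}^\dagger\,\big\|\,V_{\mathbf s}Y^{\otimes m}V_{\mathbf s}^\dagger\big),
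\tag{19}
$$

where $S(\mathbf s)$ is the entropy of the list of names. Lemma 3.3 applies to each term, with $C=\sum_{\mathbf w}p(\mathbf w|\mathbf s)C(\mathbf w)\ge0$.

*Upper bound on the objective.* Suppose that the names in $\mathbf s$ are distinct. Group the uses by their window, and let $\mathbf m_w$ count the uses of each pair that select $w=(T,z)$. Their names are distinct elements of $T$, so $\mathbf m_w\le\mathbf t(T)$. Admissibility gives

$$
\sum_{w\in\{w_1,\dots,w_m\}}c_w\ge\sum_w\gamma(\mathbf m_w)\ge\gamma(\mathbf m).
$$

Hence $C\ge\gamma(\mathbf m)-\delta$ for such $\mathbf s$. At most $L^2K^{m-1}$ lists contain a repeated name. By the Gibbs variational inequality and (16), the quantity (19) is at most

$$
mr+\ln\big(K^me^{\delta-\gamma(\mathbf m)}+L^2K^{m-1}\big)\le m\bar r-\gamma(\mathbf m)+2\delta.
$$

*Lower bound on the objective.* Choose the names independently and uniformly, and let $T$ be the set of names that occur. Choose $z\in[K]$ uniformly and give every use the window $(T,z)$. Then $S(\mathbf s)=m\ln K$. Since $\mathbf t(T)\le\mathbf m$, we have $C\le\gamma(\mathbf m)+\delta$. Writing $E^{(a)}$ for $E$ acting on clock $a$,

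$$
I-V_{\mathbf s}^\dagger V_{\mathbf s}\le\frac1K\sum_{z=1}^K\sum_{a=1}^mE_{(T,z)}^{(a)}\le\frac mKI\le\epsilon I.
$$

Equations (14) and (16) show that (19) is at least $m\bar r-\gamma(\mathbf m)-2\delta$. We have proved

$$
\big|D(\mathsf P^{\mathbf m})-|\mathbf m|\bar r+\gamma(\mathbf m)\big|\le2\delta\qquad(\mathbf m\in\mathcal I).
\tag{20}
$$

*An auxiliary pair.* To show that (18) is nearly tight, define $\mathsf Q_i$ as in (17), but with a single dummy name. Its input basis consists of the windows $(\{s\},z)$ with $s\in\Sigma_i$. These all have cost $\gamma(\mathbf e_i)$. Formula (19) remains valid for products involving $\mathsf Q_i$, and the dummy name contributes no entropy. Lemma 3.3 gives

$$
D(\mathsf Q_i)\le r-\gamma(\mathbf e_i)+\delta,
\qquad
D(\mathsf P_i\otimes\mathsf Q_i)\ge\bar r+r-\gamma(\mathbf e_i)-2\delta.
\tag{21}
$$

For the second inequality, choose $s\in\Sigma_i$ and $z\in[K]$ uniformly. Give $\mathsf P_i$ the name $s$ and give both uses the window $(\{s\},z)$, then argue as in the preceding step.

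*Positivity and exact realization.* Compose both channels of each $\mathsf P_i$ with depolarizing noise of strength $\eta>0$. Call the resulting positive-definite pair $\widetilde{\mathsf P}_i$. Bound (18) persists by data processing.

For at most $L$ uses, the noise has the form $(1-\eta')\mathrm{id}+\eta'\mathcal T$, where $\mathcal T$ is a channel and $\eta'\le L\eta$. The dimensions and domination constants do not depend on $\gamma$. By Lemma 2.2, a single sufficiently small $\eta$ therefore changes every value in (20) and (21) by at most $\delta$, for all $\gamma\in\mathcal Q$. From (5) we obtain

$$
\bar r\ge D^{\rm reg}(\widetilde{\mathsf P}_i)\ge D(\widetilde{\mathsf P}_i\otimes\mathsf Q_i)-D(\mathsf Q_i)\ge\bar r-4\delta.
$$

The deficit function $g_\gamma$ of $\widetilde{\mathsf P}_1,\dots,\widetilde{\mathsf P}_k$ thus satisfies

$$
\|g_\gamma-\gamma\|_\infty\le(4L+3)\delta=\varrho.
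$$

The Choi matrices are positive definite and continuous in $\gamma$, so $g_\gamma$ is continuous in $\gamma$. Consequently $\gamma\mapsto\gamma_*+\gamma-g_\gamma$ is a continuous map from $\mathcal Q$ to itself. By Brouwer's theorem it has a fixed point, and at that point $g_\gamma=\gamma_*$. ∎

### 3.4 Convergence curves and additivity patterns

Theorem 3.1 concerns finitely many blocklengths, but it also describes whole sequences of rates up to uniform approximation. The *convergence curve* of a pair is the sequence $\big(D^{\rm reg}(\mathsf P)-\frac1mD(\mathsf P^{\otimes m})\big)_{m\ge1}$.

**Corollary 3.5 (Convergence curves).** *A real sequence $(\varepsilon_m)_{m\ge1}$ is a uniform limit of convergence curves, with unrestricted dimensions, if and only if $\varepsilon_m\to0$ and the sequence $m\varepsilon_m$ is nondecreasing and subadditive.*

*Proof.* Convergence curves have these properties, and uniform limits preserve them.

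Conversely, the properties imply $\varepsilon_m\ge0$. Given $\delta>0$, choose $L\ge2$ with $\varepsilon_L\le\delta$. Use Theorem 3.1 to realize $g(m)=m\varepsilon_m+\delta\sqrt m$ for $m\le L$. On this range the two sequences differ by at most $\delta$. For $m>L$, equation (3) gives $g(m)\le\lceil m/L\rceil g(L)$, so $0\le g(m)/m\le4\delta$. The same argument gives $0\le\varepsilon_m\le2\delta$. ∎

**Remark 3.6 (Sharpness of the dichotomy).** Taking $g(m)=1+\delta\sqrt m$ shows that the inequality $g(m)\ge g(1)$ of [XF26] is asymptotically tight as $\delta\to0$, simultaneously for all $m\le L$. No dimension-independent factor greater than one can be inserted at any blocklength. Taking $g(m)=\lceil m/j\rceil+\delta\sqrt m$, with $j\ge2$ and $\delta$ small, gives a pair whose rate drops immediately after each multiple of $j$ below $L$.

Thresholds also produce exact additivity on prescribed blocks.

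**Corollary 3.7 (Additivity patterns).** *Let $\mathcal A\subseteq\mathcal I$ be downward closed and contain all unit vectors, and let $\Delta>0$. There are positive-definite pairs $\mathsf P_1,\dots,\mathsf P_k$ for which*

$$
D(\mathsf P^{\mathbf m})-\sum_im_iD(\mathsf P_i)
$$

*is zero on $\mathcal A$ and at least $\Delta$ on $\mathcal I\setminus\mathcal A$.*

*Proof.* Define

$$
f(\mathbf m):=|\mathbf m|(|\mathbf m|-L-1)+(\Delta+L)\,|\mathbf m|\,\mathbf 1[\mathbf m\notin\mathcal A].
$$

The first term is strictly superadditive on nonzero arguments. The second is superadditive because $\mathcal A$ is downward closed. Moreover, $f<0$ on $\mathcal A\setminus\{0\}$ and $f\ge\Delta$ outside $\mathcal A$.

For large $\lambda$, the function $\lambda|\mathbf m|-f(\mathbf m)$ is strictly admissible. Theorem 3.1 gives pairs $\mathsf Q_i$ with

$$
D(\mathsf Q^{\mathbf m})=f(\mathbf m)+\sum_im_i\theta_i,
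\qquad
\theta_i:=D^{\rm reg}(\mathsf Q_i)-\lambda=D(\mathsf Q_i)-f(\mathbf e_i)>0.
$$

Set $\mathsf P_i=\mathsf Q_i\oplus\theta_i$. Lemma 2.1 gives $D(\mathsf P^{\mathbf m})=\sum_im_i\theta_i+\max_{\mathbf n\le\mathbf m}f(\mathbf n)$. In particular $D(\mathsf P_i)=\theta_i$, and the claim follows. ∎

For example, two pairs can each be additive up to $L$ copies while their product violates additivity by an arbitrarily large amount. A collection of pairs can also be nonadditive although every proper subcollection is additive.

## 4 Nonmonotone rates for qubit channels

The preceding construction uses large dimensions. In this section, we show that two of its features are present for qubit channels. Let $Z=\sigma_z$ and $U=e^{i\pi Z/6}$. For $0<p<1/2$, define $\mathsf P_p=(\mathcal N,\mathcal M_p)$ by

$$
\mathcal N(\rho)=U\rho U^\dagger,\qquad\mathcal M_p(\rho)=(1-p)\rho+pZ\rho Z.
$$

**Theorem 4.1 (Three copies can give a lower rate than two).** *Put $\Lambda=\ln(1/p)$. As $p\to0$,*

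$$
\begin{aligned}
D(\mathsf P_p)&=\tfrac14\Lambda+O(1),&
D(\mathsf P_p^{\otimes2})&=\tfrac34\Lambda+O(1),\\
D(\mathsf P_p^{\otimes3})&\le\tfrac{241}{216}\Lambda+O(1),&
D^{\rm reg}(\mathsf P_p)&=\tfrac12\Lambda+O(1).
\end{aligned}
$$

*In particular, $g(2)/g(1)\to1$, and $\frac13D(\mathsf P_p^{\otimes3})<\frac12D(\mathsf P_p^{\otimes2})$ for all sufficiently small $p$. The latter inequality also holds on a nonempty open set of positive-definite qubit pairs.*

The lower bounds use the GHZ inputs of phase estimation [GLM06]. The finite-block upper bounds come from approximating the rotation by polynomials in the total spin.

*Proof. Lower bounds.* Let $|G_\pm\rangle=(|0\rangle^{\otimes m}\pm|1\rangle^{\otimes m})/\sqrt2$. On input $G_+$, the first output is the vector $\cos(m\pi/6)|G_+\rangle+i\sin(m\pi/6)|G_-\rangle$. The second is a mixture of $G_+$ and $G_-$, with weight at most $mp$ on $G_-$. Hence

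$$
D(\mathsf P_p^{\otimes m})\ge\sin^2(m\pi/6)\,(\Lambda-\ln m).
$$

*Polynomial upper bounds.* Let $Z_{\rm tot}=\sum_aZ_a$, whose spectrum is $\Omega=\{-m,-m+2,\dots,m\}$. Fix complex polynomials $q_j$ of degree at most $j$, for $0\le j<m$. We claim that

$$
D(\mathsf P_p^{\otimes m})\le\Lambda\max_{s\in\Omega}\sum_{j=0}^{m-1}\big|e^{i\pi s/6}-q_j(s)\big|^2+O(1).
\tag{22}
$$

Let $q_m$, of degree at most $m$, interpolate $e^{i\pi s/6}$ on $\Omega$. For a pure input $\psi$, the two outputs are the vector $f=e^{i\pi Z_{\rm tot}/6}\psi$ and the state

$$
\sigma=\sum_{T\subseteq[m]}p^{|T|}(1-p)^{m-|T|}Z_T|\psi\rangle\langle\psi|Z_T,
\qquad Z_T=\prod_{a\in T}Z_a.
$$

The vector $v_j=q_j(Z_{\rm tot})\psi$ is a fixed linear combination of the vectors $Z_T\psi$ with $|T|\le j$. By Cauchy–Schwarz, $|\langle\xi,v_j\rangle|^2\le cp^{-j}\langle\xi,\sigma\xi\rangle$ for all $\xi$, where $c$ is independent of $p$ and $\psi$. Splitting $f=v_j+(f-v_j)$ gives, for $t>0$,

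$$
\langle f,(\sigma+t)^{-1}f\rangle
=\max_\xi\big\{2\operatorname{Re}\langle\xi,f\rangle-\langle\xi,(\sigma+t)\xi\rangle\big\}
\le cp^{-j}+\frac{\|f-v_j\|^2}t.
$$

Use this bound on $(p^{j+1},p^j]$ for $j<m$, and use $v_m=f$ on $(0,p^m]$. Since $-\ln y\le\int_0^1(y+t)^{-1}dt$,

$$
-\langle f,(\ln\sigma)f\rangle\le(m+1)c+\Lambda\sum_{j<m}\|f-v_j\|^2.
$$

The left side is the output relative entropy. The spectral decomposition of $Z_{\rm tot}$ now proves (22).

For $m=1$, take $q_0=\sqrt3/2$. The sum in (22) is $1/4$. For $m=2$, take $q_0=1/2$ and $q_1(s)=1/2+i\sqrt3\,s/4$. The sum is $3/4$ at $s=\pm2$ and $1/2$ at $s=0$. For $m=3$, take

$$
q_0=\frac{5\sqrt3}{36},\qquad
q_1(s)=\frac{5\sqrt3}{36}+\frac{is}3,\qquad
q_2(s)=\frac{\sqrt3}{16}(9-s^2)+\frac{is}3.
$$

The sum is $241/216$ at $s=\pm3$ and $235/216$ at $s=\pm1$. This proves the three finite-block estimates.

*The regularized value.* By (5),

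$$
D^{\rm reg}(\mathsf P_p)\ge D(\mathsf P_p^{\otimes2})-D(\mathsf P_p)=\tfrac12\Lambda+O(1).
$$

For the converse, take states $\rho,\sigma$ on $RA$ with finite relative entropy, and put $\sigma'=(\mathrm{id}\otimes\mathcal M_p)(\sigma)$. Then

$$
\sigma'\ge\tfrac12\sigma,\qquad p\sigma'\le Z\sigma'Z\le p^{-1}\sigma'.
$$

The support of $\sigma'$ is thus invariant under $Z$ and contains the support of $\rho$. On it, operator monotonicity gives $\|[\ln\sigma',Z]\|\le\Lambda$. Since $U=(\sqrt3I+iZ)/2$, we get $\|U^\dagger(\ln\sigma')U-\ln\sigma'\|\le\Lambda/2$. Therefore

$$
D(U\rho U^\dagger\|\sigma')\le D(\rho\|\sigma')+\tfrac12\Lambda\le D(\rho\|\sigma)+\tfrac12\Lambda+\ln2.
$$

Applying this inequality to one use at a time gives $D^{\rm reg}(\mathsf P_p)\le\Lambda/2+\ln2$.

Both $g(1)$ and $g(2)$ now equal $\Lambda/4+O(1)$. The comparison of rates follows from $241/648<243/648=3/8$. By Lemma 2.2 it survives sufficiently weak depolarizing noise, and continuity extends it to a neighborhood of the noisy pair. ∎

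## 5 Hardness of finite-block additivity

In this section, the dimensions are fixed and the number of tensor factors grows. We show that the violation of additivity can encode the extremal energy of a local Hamiltonian, although the channels do not interact.

**Theorem 5.1 (Hardness of additivity).** *Consider lists $\mathsf P_1,\dots,\mathsf P_n$ of rational positive-definite pairs with input dimension $5$ and output dimension $704$, specified by their Choi matrices. Put $\mathsf P=\bigotimes_a\mathsf P_a$.*

1. *It is QMA-hard to decide whether $D(\mathsf P)\ge\sum_aD(\mathsf P_a)+1$ or $D(\mathsf P)=\sum_aD(\mathsf P_a)$, promised that one holds. Approximating $D(\mathsf P)$ to additive error $1/3$ is also QMA-hard.*
2. *The value $D^{\rm reg}(\mathsf P)$ can be approximated to additive error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

We have not tried to minimize the dimensions. Part 2 is a direct consequence of [XF26] and is included for comparison. For part 1, we assign a separate band of modular frequencies to each Hamiltonian term. To leading order, two sites are coupled only through bands that they share. Each band needs two qubit clocks, so bounded degree gives bounded dimension (Proposition 5.2). Thresholds then turn an energy gap into a gap between exact additivity and its failure.

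### 5.1 Embedding a two-body Hamiltonian

Consider $n$ sites of dimension $d$ and a Hamiltonian

$$
H=J\sum_sP_s^{(a_s)}\otimes P_s^{(b_s)},\qquad a_s\ne b_s.
\tag{23}
$$

Here $J$ is a positive integer, the $P_s^{(a)}$ are Hermitian contractions with rational real and imaginary parts, and each site occurs in at most $q$ terms. Let $H_T$ be the sum of the terms supported within $T\subseteq[n]$. Call a state *centered* if every $P_s^{(a)}$ has expectation zero in it.

**Proposition 5.2 (Hamiltonian embedding).** *Suppose that $\lambda_{\max}(H)$ is attained by a centered state. There are numbers $r_a\ge0$ and rational positive-definite pairs $\mathsf Q_a$, with input dimension $d$ and output dimension $4qd$, such that*

$$
D\Big(\bigotimes_{a\in T}\mathsf Q_a\Big)\le\sum_{a\in T}r_a+\lambda_{\max}(H_T)+\frac12\qquad(\emptyset\ne T\subseteq[n]),
$$

$$
D\Big(\bigotimes_{a=1}^n\mathsf Q_a\Big)\ge\sum_{a=1}^nr_a+\lambda_{\max}(H)-\frac12.
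$$

*For fixed $d$ and $q$, the pairs can be computed in time polynomial in $J$ and the description length of $H$. So can the $r_a$, to inverse-polynomial accuracy.*

*Proof.* Let $\Sigma_a$ be the set of labels of the terms that involve site $a$. Enlarge it to size $q$ with fresh labels, for which $P_s^{(a)}=0$. Number all labels from $1$ to $\ell\le nq$, and put

$$
\epsilon:=\frac1{100q^2J\ell n^4},\qquad\Lambda:=\frac{8q^2J}{\epsilon^2}.
$$

*The channels.* The clock at site $a$ is a direct sum of $2q$ qubit spaces, indexed by $(s,e)\in\Sigma_a\times\{0,1\}$. Give block $(s,e)$ the frequency $u_{s,e}=(s-e)\Lambda$, and define

$$
X_a=\frac1{2q}\bigoplus_{s,e}|+\rangle\langle+|,
\qquad
Y_a=\frac1{2q}\bigoplus_{s,e}\frac{\operatorname{diag}(1,e^{-u_{s,e}})}{1+e^{-u_{s,e}}}.
$$

Then $r_a:=D(X_a\|Y_a)\le\ell\Lambda/2+\ln2\le\ell\Lambda$.

Let $O_s^{(a)}$ act as $\sigma_y$ on block $(s,0)$, as $-\sigma_y$ on block $(s,1)$, and as zero elsewhere. These operators have orthogonal supports and satisfy

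$$
\operatorname{Tr}O_s^{(a)}X_a=\operatorname{Tr}O_s^{(a)}Y_a=0.
\tag{24}
$$

Choose an eigenbasis of $\sigma_y$ in every block. Each resulting basis vector $|x\rangle$ belongs to one label $s(x)$, and has eigenvalue $o(x)=\pm1$ under $O^{(a)}_{s(x)}$. With $|\Phi\rangle=\sum_{j=1}^d|jj\rangle_{RA'}$, define

$$
W_a|x\rangle:=\Big(\sqrt{I+\epsilon\,o(x)P^{(a)}_{s(x)}}\otimes I\Big)|\Phi\rangle\otimes|x\rangle.
$$

Let $B$ consist of $A'$ and the clock, so that $|B|=4qd$. For every operator $\tau$ on $R$,

$$
W_a^\dagger(\tau\otimes I_B)W_a=(\operatorname{Tr}\tau)I+\epsilon\sum_{s\in\Sigma_a}\operatorname{Tr}\big(\tau P_s^{(a)}\big)O_s^{(a)}.
\tag{25}
$$

By (24) and (25), the positive operators $W_aX_aW_a^\dagger$ and $W_aY_aW_a^\dagger$ have partial trace $I_R$. They are therefore the Choi matrices of a pair $\mathsf Q_a^0$.

Fix $T$, and write $X=\bigotimes_{a\in T}X_a$, $Y=\bigotimes_{a\in T}Y_a$ and $\mathfrak B=\mathfrak B(X,Y)$. Equations (4), (10) and (25) give

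$$
D\Big(\bigotimes_{a\in T}\mathsf Q_a^0\Big)=\max_\tau D_{X,Y}(G),
\qquad
G=I+\sum_{\emptyset\ne F\subseteq T}\epsilon^{|F|}G_F,
$$

where, with identities understood outside $F$,

$$
G_F:=\sum_{(s_a)_{a\in F}}\operatorname{Tr}\Big(\tau\bigotimes_{a\in F}P_{s_a}^{(a)}\Big)\bigotimes_{a\in F}O_{s_a}^{(a)}.
$$

Orthogonality of the supports implies $\|G_F\|\le1$.

*The linear bound.* We evaluate $\operatorname{Tr}G\mathfrak B$ by the size of $F$. The identity contributes $\operatorname{Tr}\mathfrak B=\sum_{a\in T}r_a\le n\ell\Lambda$. The terms with $|F|=1$ vanish, because $\mathfrak B$ is real symmetric in the standard basis and $G_F$ is antisymmetric.

For $F=\{a,b\}$, equation (24) eliminates every term of (11) except $-\mathcal C_Y(X)$. Indeed, each term arising from the logarithms leaves at least one of the factors $X_a,X_b$ unchanged. The sites outside $F$ contribute a factor one. Within a qubit block of frequency $u$, the two nonzero products $\langle i|+\rangle\langle+|j\rangle(\sigma_y)_{ji}$ equal $\pm\mathrm i/2$, at frequencies $\pm u$. Hence

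$$
\operatorname{Tr}\big(O_s^{(a)}\otimes O_{s'}^{(b)}\big)\mathfrak B
=\frac1{4q^2}\sum_{e,e'}(-1)^{e+e'}\,\frac{\phi(u_{s,e}+u_{s',e'})-\phi(u_{s,e}-u_{s',e'})}2.
\tag{26}
$$

We have $\phi(u)-|u|/2=|u|/(e^{|u|}-1)\in(0,1]$. Thus the last fraction in (26) differs from $\frac12\min(u_{s,e},u_{s',e'})$ by at most $1/2$. Moreover,

$$
\sum_{e,e'\in\{0,1\}}(-1)^{e+e'}\min(s-e,s'-e')=\delta_{ss'}.
$$

It follows that (26) differs from $\Lambda\delta_{ss'}/(8q^2)$ by at most $1/(2q^2)$. The terms with $|F|=2$ therefore contribute $\operatorname{Tr}\tau H_T$, with an error of at most $n^2\epsilon^2$.

Since $\mathfrak B\ge0$, the remaining terms contribute at most

$$
\sum_{j\ge3}\binom nj\epsilon^j\operatorname{Tr}\mathfrak B\le(n\epsilon)^3n\ell\Lambda=0.08
$$

in absolute value. As $n\epsilon\le0.01$, every state $\tau$ satisfies

$$
\Big|\operatorname{Tr}G\mathfrak B-\sum_{a\in T}r_a-\operatorname{Tr}\tau H_T\Big|<0.1.
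\tag{27}
$$

*Near equality for centered states.* If $\tau$ is centered, then $G_F=0$ for $|F|=1$, so $\|G-I\|\le(n\epsilon)^2$. Lemma 3.2 gives

$$
0\le\operatorname{Tr}G\mathfrak B-D_{X,Y}(G)\le\operatorname{Tr}(G-I)^2G^{-1}\mathfrak B\le2(n\epsilon)^4n\ell\Lambda<0.1.
$$

Combining this with (27) and the upper bound in (13) proves both asserted inequalities for the pairs $\mathsf Q_a^0$, with error $1/4$.

*Rounding.* Let $c=1+e^{\ell\Lambda}\ge3$, so that $X_a\le cY_a$. For each Choi matrix $J_0$ and a small dyadic $\eta>0$, choose a rational Hermitian matrix with partial trace $I_R$ that lies within $\eta/(2|B|)$ of $(1-\eta)J_0+\eta I/|B|$ in operator norm. It can be found by rounding the entries and then correcting the partial trace. It has the form $(1-\eta)J_0+\eta J_1$, where $J_1$ is a channel Choi matrix with

$$
\frac I{2|B|}\le J_1\le\frac{3I}{2|B|}.
$$

These matrices define $\mathsf Q_a$.

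Any two such matrices $J_1$ dominate each other up to a factor $3\le c$. For a product over $T$, Lemma 2.2 therefore applies with domination constant $c^n$, dimension at most $(4qd^2)^n$, and mixing weight at most $n\eta$. Some $\eta$ with $\ln(1/\eta)$ polynomial in $n$ and $J$ makes the additional error at most $1/4$. The required exponentials, logarithms and fixed-size matrix square roots can be computed to polynomially many bits in polynomial time. ∎

### 5.2 Proof of the hardness theorem

We use the theorem of Oliveira and Terhal [OT08, Theorem 5]. It states that estimating the ground energy to inverse-polynomial accuracy is QMA-hard for Hamiltonians with one- and two-qubit Pauli terms on a subgraph of the square lattice, with polynomially bounded coefficients.

*Proof of Theorem 5.1.* After a change of sign and a rescaling, we are given such a Hamiltonian $H_0=\sum_jh_jP_j$ on $n\ge3$ qubits and a rational number $\beta$. We must distinguish

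$$
\lambda_{\max}(H_0)\ge\beta+2\qquad\text{from}\qquad\lambda_{\max}(H_0)\le\beta-2.
$$

The numbers $h:=\sum_j|h_j|$ and $J:=\lceil h+|\beta|\rceil+2$ are polynomially bounded.

*Removing one-body terms.* Index the sites by $\mathbb Z_n$. Add an ancilla qubit to each site, with Pauli operator $Z_a'$. Form a new Hamiltonian $H$ in three steps:

- keep all two-qubit terms of $H_0$;
- multiply each one-qubit term at site $a$ by $Z'_{a+1}$;
- add the ring $J\sum_aZ'_aZ'_{a+1}$.

Then $H$ has the form (23), with $d=4$ and $q=36+3+3+2=44$.

The ancilla operators commute with $H$. When they all equal $+1$, the restriction of $H$ is $H_0+Jn$. When they all equal $-1$, the one-qubit terms change sign. This preserves the spectrum, because the antiunitary spin flip reverses every single-qubit Pauli operator. Any other ancilla configuration breaks at least two ring bonds, so its energy is at most $J(n-4)+h\le Jn+\lambda_{\max}(H_0)$. Hence

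$$
\lambda_{\max}(H)=Jn+\lambda_{\max}(H_0).
\tag{28}
$$

The spin flip on all $2n$ qubits commutes with $H$. Averaging a top eigenstate with its image gives a centered maximizer, so Proposition 5.2 applies.

A nonempty proper subset $T$ contains at most $|T|-1$ ring bonds. Thus

$$
\lambda_{\max}(H_T)\le J(|T|-1)+h.
\tag{29}
$$

*Adding thresholds.* Let $\mathsf Q_a$ and $r_a$ be given by Proposition 5.2. The output dimension is $4\cdot44\cdot4=704$. Choose rational full-rank output states whose relative entropy $\theta_a$ satisfies

$$
\Big|\theta_a-\Big(r_a+J+\frac\beta n\Big)\Big|\le\frac1{2n}.
$$

For example, take $I/2$ and $\operatorname{diag}(y,1-y)$, each tensored with the maximally mixed state in dimension $352$. Their relative entropy is $-\frac12\ln(4y(1-y))$, and a suitable dyadic $y$ can be found in polynomial time.

Set $\mathsf P_a=\mathsf Q_a\oplus\theta_a$, which has input dimension $5$. Let $v(T)$ denote the expression in braces in (7) for the pairs $\mathsf Q_a$. For a nonempty proper subset $T$, equation (29) gives

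$$
v(T)\le-J+h+|\beta|+1<0.
$$

Taking $T=\{a\}$ shows that $D(\mathsf P_a)=\theta_a$. For the full set, (28) gives

$$
\big|v([n])-\lambda_{\max}(H_0)+\beta\big|\le1.
$$

By Lemma 2.1,

$$
D(\mathsf P)-\sum_aD(\mathsf P_a)=\max\{0,v([n])\}.
$$

This is at least one in the first promised case and exactly zero in the second. Since $\sum_a\theta_a$ can be approximated efficiently, an estimate of $D(\mathsf P)$ to error $1/3$ also separates the cases. This proves part 1.

For part 2, [XF26, Theorem 7.6(ii)] approximates the regularized value of a rational pair with $J_{\mathcal M}>0$, in fixed dimensions, in time polynomial in its encoding length and the inverse accuracy. Apply it to each $\mathsf P_a$ with accuracy $\varepsilon/n$, and add the results using (6). ∎

## 6 Conclusion

When dimensions are unrestricted, monotonicity and subadditivity describe the deficits of channel relative entropy on every finite range of blocklengths, up to closure. The finite-attainment dichotomy therefore does not come from convexity of the finite-block values or from monotonicity of the rates. Both properties fail already for qubit channels. For products of different pairs in fixed dimensions, the finite-block value is QMA-hard on instances whose regularized value is efficiently computable.

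Our results leave part of the boundary of the admissible cone undecided. We do not know whether a pair can satisfy $g(2)=g(1)>0$, or $D(\mathsf P^{\otimes4})=2D(\mathsf P^{\otimes2})>4D(\mathsf P)$, although Theorem 3.1 approximates both patterns arbitrarily well. The theorem also does not prescribe $D^{\rm reg}$ itself, so it does not address inequalities that depend on more than the deficits. It remains to determine which deficits occur in a fixed dimension, and whether the hardness result holds when every factor is a qubit pair.

## A Technical proofs

### A.1 The threshold formula

*Proof of Lemma 2.1.* Both product channels begin with the same measurement. Its outcome is the set $T$ of sites whose input lies in the original summand. Conditional on $T$, the outputs are those of $\bigotimes_{a\in T}\mathsf P_a$ on a common input, tensored with the fixed states at the other sites. Their relative entropy is at most

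$$
D\Big(\bigotimes_{a\in T}\mathsf P_a\Big)+\sum_{a\notin T}\theta_a.
$$

The probabilities of $T$ agree under the two hypotheses, so joint convexity gives the upper bound in (7). Fixing a maximizing $T$ and using an optimal input on those sites attains it. ∎

### A.2 The stability estimate

*Proof of Lemma 2.2.* Write $\bar\rho$ and $\bar\sigma$ for the two mixtures. Joint convexity gives $D(\bar\rho\|\bar\sigma)\le D(\rho\|\sigma)+\eta\ln c$.

For the other direction, work on the support of $\bar\sigma$. We have $\ln\bar\sigma\le0$ and $\bar\sigma\le\sigma+\eta I$. Also $\operatorname{Tr}\rho\sigma^{-1}\le cd$, with the inverse taken on the support of $\sigma$. Operator monotonicity and the scalar bound $\ln(y+\eta)\le\ln y+\eta/y$ give

$$
-\operatorname{Tr}\bar\rho\ln\bar\sigma\ge-(1-\eta)\operatorname{Tr}\rho\ln(\sigma+\eta I)\ge-(1-\eta)\operatorname{Tr}\rho\ln\sigma-cd\eta.
$$

The entropy of the mixture satisfies $S(\bar\rho)\le(1-\eta)S(\rho)+\eta\ln d+h_2(\eta)$. Since $D(\rho\|\sigma)\le\ln c$, subtraction yields

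$$
D(\bar\rho\|\bar\sigma)\ge D(\rho\|\sigma)-\eta\big(cd+\ln(cd)\big)-h_2(\eta).
$$

The inequality $\ln(cd)\le cd$ completes the proof. ∎
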